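# Critical Value Functions That Are Uniform in the Sample Size and the Autoregressive Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critical value function (CVF) gives a test its nominal level on a finite grid of nuisance parameter values. Moreira and Mourão (2016) show that, for a fixed sample size and a bounded parameter set, a fine enough grid makes the test similar up to any error $\epsilon$. We remove both restrictions in their model with a persistent regressor. An explicit grid of at most $\epsilon^{-C}$ points makes the CVF t-test similar up to $\epsilon$ over all real autoregressive roots, and $C$ does not depend on the sample size. We also find, up to constants, how many points are needed to obtain error $\epsilon$ for every statistic. This number is logarithmic in $1/\epsilon$, but exponential in the sample size when explosive roots are allowed. Their iterative algorithm attains it.

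## 1. Introduction

When the null distribution of a statistic depends on a nuisance parameter, one critical value cannot usually deliver the nominal level at every value of that parameter. Regression on a persistent variable is a leading case (Cavanagh, Elliott, and Stock, 1995). A common numerical response is to impose the level at finitely many nuisance values and solve for the multipliers.

Moreira and Mourão (2016), henceforth MM, use these multipliers to build a critical value function. Their Theorem 1 states that the largest gap between the null rejection probability and the nominal level vanishes as the grid becomes dense. The theorem gives no rate, holds the sample size $T$ fixed, and needs a bounded parameter set. Their simulations suggest that more is true: about a dozen points work well, even outside the range of the grid.

The goal of this paper is to prove a guarantee that is uniform in $T$ and in the autoregressive root $\gamma$. We keep the test and the baseline density that MM recommend, and choose only the grid. Theorem 1 shows that $\epsilon^{-C}$ points give error $\epsilon$ over all $\gamma\in\mathbb R$, for every $T\ge3$. Away from the unit roots, the test nearly coincides with the infeasible t-test that knows $\gamma$. Theorem 2 gives the exact order of the grid size when the statistic is arbitrary, as it is in MM's theorem. This order grows with $T$, so Theorem 1 cannot follow from continuity of the densities alone.

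Moreira and Moreira (2013) approximate the power of optimal similar tests by discretization. Elliott, Müller, and Watson (2015) check size numerically, and switch to a standard test far from the nonstandard region. Aradillas Fernández et al. (2025) and Ketz, McCloskey, and Scherer (2025) prove convergence of algorithms for the discretized problem. Zhao (2026) bounds the simulation cost of a constant critical value over a compact nuisance set. Our concern is the error between and beyond the grid points, with no switching rule. Other statistics also give valid tests in this model. Jansson and Moreira (2006) obtain similar tests by conditioning, and Magdalinos and Petrova (2025) use instruments to obtain correct asymptotic size over all roots under general errors. The closest antecedent of Theorem 2 is Ma, Wu, and Yang (2024), who find how many components are needed to approximate Gaussian location mixtures. Their rate for wide supports corresponds to the first of our two terms.

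Section 2 describes the test. Section 3 states the results for persistent regressors, and Section 4 concludes. Appendix A collects bounds for the null distributions, and Appendix B proves the results.

## 2. Inference Based on a Finite Grid

Let $f_\gamma$ be the density of the data when the parameter of interest takes its null value and the nuisance parameter is $\gamma$. Write $P_\gamma$ and $E_\gamma$ for the corresponding probability and expectation. Fix $\alpha\in(0,1)$. The *discrepancy* of a test $\phi$ at $\gamma$ is $|E_\gamma\phi-\alpha|$.

### 2.1. The Critical Value Function

Take a statistic $\psi$ and a grid $\gamma_1<\dots<\gamma_n$, and abbreviate $f_i=f_{\gamma_i}$, $E_i=E_{\gamma_i}$, $P_i=P_{\gamma_i}$. With the average of the $f_i$ as baseline density, the CVF test is
$$
\phi=1\{\psi>\kappa\},\qquad \kappa=\sum_ik_iw_i,\qquad w_i=\frac{f_i}{\sum_jf_j},\tag{2.1}
$$
where the multipliers solve
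$$
E_i\phi=\alpha,\qquad i=1,\dots,n.\tag{2.2}
$$
The multipliers of MM are $k_i/n$. Equations (2.2) are the first-order conditions for minimizing
$$
\sum_iE_i\{(\psi-\kappa)_++\alpha\kappa\}.\tag{2.3}
$$
Thus $\kappa$ is a quantile regression of $\psi$ on the $w_i$. Gibbs, Cherian, and Candès (2025) use such conditions in conformal prediction.

### 2.2. The Number of Grid Points

For an interval $\Gamma$, let $N(\Gamma,\epsilon)$ be the smallest size of a grid such that every test satisfying (2.2) has discrepancy at most $\epsilon$ on $\Gamma$.

This is also the smallest grid that serves the CVF tests of all statistics. By Lyapunov's convexity theorem, any test can be replaced by a nonrandomized one with the same expectations under finitely many nonatomic laws. A nonrandomized $\phi$ satisfying (2.2) is the CVF test of $\psi=2\phi-1$, with zero multipliers.

## 3. Application: Persistent Regressors

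The model of MM is
$$
y_t=\mu_y+\beta x_{t-1}+\epsilon^y_t,\qquad x_t=\gamma x_{t-1}+\epsilon^x_t,\qquad x_0=0,\qquad t=1,\dots,T.
$$
The errors are i.i.d. bivariate normal with known covariance matrix. We scale their variances to one and assume that their correlation satisfies $0<|\rho|<1$. (If $\rho=0$, the t-statistic is exactly standard normal.) The null value is $\beta=0$.

Let $X=(x_0,\dots,x_{T-1})'$ and let $\Pi$ be the demeaning matrix. Invariance to $\mu_y$ reduces the data to $(x,\Pi y)$, and the t-statistic is
$$
\psi=X'\Pi y/|\Pi X|.
$$

We have $X=A_\gamma\epsilon^x$, where $A_\gamma$ has entries $\gamma^{t-s-1}1\{t>s\}$. Using the Frobenius and spectral norms, define
$$
g(\gamma)=\|A_\gamma\|_F^{-1}=\Big\{\sum_{j=0}^{T-2}(T-1-j)\gamma^{2j}\Big\}^{-1/2},\qquad b(\gamma)=\|A_\gamma\|.
$$
The function $g$ is the scaling function of MM. For $m\geq1$, introduce the distances
$$
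d(\gamma,\theta)=\Big|\int_\gamma^\theta\frac1g\Big|,\qquad d_m(\gamma,\theta)=\Big|\int_\gamma^\theta\Big(\frac{\sqrt m}g+mb\Big)\Big|.
$$
Let $u(\gamma)=d(|\gamma|,1)$ be the distance to the nearest unit root. Throughout, $L=\log(1/\epsilon)$.

### 3.1. Finite-Sample Theory

The grid $G(\delta,\eta,U)$ has two parts:

1. any maximal subset of $\{u\le U\}$ whose points are at least $\delta$ apart in the distance $d_L$;
2. the points with $|\gamma|>1$ and $u(\gamma)=Ue^{j\eta}$, for $j=1,\dots,\lceil\eta^{-2}\rceil$.

Let $\kappa^o(\gamma)$ be the exact $1-\alpha$ quantile of $\psi$ under $P_\gamma$.

**Theorem 1.** *There are positive constants $\delta,c,C',C$, depending only on $\alpha$ and $\rho$, with the following property. Let $T\ge3$, $0<\epsilon\le1/3$, and $U=\epsilon^{-C'}$. The grid $G(\delta,c\epsilon,U)$ has at most $\epsilon^{-C}$ points, and equations (2.2) for the t-statistic have a solution. Every solution satisfies:*

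*(a) $\sup_{\gamma\in\mathbb R}|E_\gamma\phi-\alpha|\le\epsilon$;*

*(b) $|k_i-\kappa^o(\gamma_i)|\le\epsilon$ whenever $u(\gamma_i)\ge U/2$;*

*(c) $E_\gamma|\phi-1\{\psi>\kappa^o(\gamma)\}|\le\epsilon$ whenever $u(\gamma)\ge U$.*

The locations of the points change with $T$, but the bound on their number does not. Part (b) is the main step. The multipliers near a unit root may be very large, and we must show that their influence dies out before the grid ends.

We next allow any statistic. For a compact interval $\Gamma$, put
$$
V=\int_\Gamma\Big\{\frac{\sqrt L}{g(\gamma)}+L\,b(\gamma)\Big\}d\gamma .
$$

**Theorem 2.** *There are positive constants $c,C,\epsilon_0$, depending only on $\alpha$ and $\rho$, such that the following hold for all $T\ge3$, $\epsilon\le\epsilon_0$, and compact intervals $\Gamma$.*

*(a) $cV\le N(\Gamma,\epsilon)\le C(V+L)$.*

*(b) Start from any grid and any statistic. Repeatedly add a point of $\Gamma$ at which the discrepancy exceeds $\epsilon$, and recompute a test satisfying (2.2). The procedure stops after at most $C(V+L)$ additions.*

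**Comment:** Part (b) covers the algorithm of MM, which adds the point with the largest discrepancy. The two bounds in part (a) match whenever $\int_\Gamma b$ is bounded away from zero. For a fixed nondegenerate $\Gamma$, write $\bar\gamma=\max_\Gamma|\gamma|$. With constants that may depend on $\Gamma$,
$$
N(\Gamma,\epsilon)\asymp\begin{cases}\sqrt{TL}+L,&\bar\gamma<1,\\ \sqrt{TL}+L\log T,&\bar\gamma=1,\\ L\,\bar\gamma^{\,T}/T,&\bar\gamma>1.\end{cases}\tag{3.1}
$$
For the window $[1-h/T,\,1+h/T]$ with $h>0$ fixed, $N\asymp L$.

### 3.2. Asymptotic Theory

The asymptotic theorem of MM treats a grid that shrinks around the true root. Theorem 1 gives a single sequence of tests for all roots.

**Corollary.** *Let $n_T\to\infty$, however slowly. For large $T$ there are CVF t-tests $\phi_T$, on grids of at most $n_T$ points, with $\sup_{\gamma\in\mathbb R}|E_\gamma\phi_T-\alpha|\le n_T^{-1/C}$. If $u(\gamma_T)\ge n_T$ and $\beta_T=O(g(\gamma_T))$, then under $(\beta_T,\gamma_T)$ the test $\phi_T$ agrees with $1\{\psi>\Phi^{-1}(1-\alpha)\}$ with probability tending to one.*

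Since $1/g\ge\sqrt{T-1}$, the second statement covers every fixed root with $|\gamma|\ne1$ when $n_T=o(\sqrt T)$. At such roots the correction costs no local power.

## 4. Conclusion and Extensions

For the t-statistic, a number of constraints that does not grow with $T$ controls the null rejection probability on the whole real line. For an arbitrary statistic this is impossible, and Theorem 2 gives the order of the cost.

The results concern the boundary $\beta=0$, Gaussian errors with known covariance, and exactly computed rejection probabilities. The exponent in Theorem 1 is not optimized, and we do not claim that the t-statistic needs a polynomial number of points. Whether a power of $\log(1/\epsilon)$ suffices remains open.

## Appendix A. Bounds for the Null Distributions

The constants $c,C>0$ depend only on $\alpha$ and $\rho$, and may change between occurrences. Put $\alpha_0=\min(\alpha,1-\alpha)$ and $\tau=\rho/\sqrt{1-\rho^2}$.

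Under $P_\gamma$, write $\epsilon^x=\mathbf e$ and $\epsilon^y=\rho\mathbf e+\sqrt{1-\rho^2}\,\tilde{\mathbf e}$, with $\mathbf e,\tilde{\mathbf e}$ independent standard normal vectors. The variable $\zeta=X'\Pi\tilde{\mathbf e}/|\Pi X|$ is standard normal and independent of $\mathbf e$. We have
$$
\psi=\rho\,X'\Pi\mathbf e/|\Pi X|+\sqrt{1-\rho^2}\,\zeta,\qquad f_{\gamma+t}=f_\gamma\exp(tM-t^2K/2),\tag{A.1}
$$
where
$$
M=X'\mathbf e-\tau|\Pi X|\zeta,\qquad K=|X|^2+\tau^2|\Pi X|^2.
$$
The statistics $K$ and $\hat\gamma=\gamma+M/K$ do not involve $\gamma$, and $f_\gamma$ is proportional in $\gamma$ to $\exp\{-K(\hat\gamma-\gamma)^2/2\}$. Let $Z=M/\sqrt K$.

Finally, define
$$
\sigma=\sum_{j=0}^{T-2}|\gamma|^j,\qquad \ell_m=\{1/(g\sqrt m)+b\}^{-1},
$$
so that $d_m=m\int1/\ell_m$. Since $1\le b\le1/g$, we have $\ell_m\le\sqrt m\,g$ and $d\le d_m\le2md$.

**Lemma 1.**

*(a) $\sigma/2\le b\le\sigma$, $\ \|\Pi A\|\ge b/5$, and $\|\Pi A\|_F\ge1/(5g)$.*

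*(b) $\ell_m$ is 1-Lipschitz.*

*(c) If $|\gamma|\le1$, then $gb\le4/u$, $\ |(g^2)'|\le8/T$, and $g\ge1/T$. If $|\gamma|\ge1$, then $1/g\le\sigma$, $\ u\le4|\gamma|/(Tg)$, and $u\le2|\gamma|^{T-1}$.*

*(d) If $d(\gamma,\theta)\le u(\theta)/2$, then $|\log\{g(\gamma)/g(\theta)\}|\le8d(\gamma,\theta)/u(\theta)$. For all $\gamma$ and $\theta$,*
$$
|\gamma-\theta|\ge e^{-4}g(\theta)\min\{d(\gamma,\theta),u(\theta)/2\}.\tag{A.2}
$$

*Proof.* Let $J$ be the lag matrix, so $A=\sum_j\gamma^jJ^{j+1}$. Conjugation by $\mathrm{diag}((-1)^t)$ shows that $b$ is even in $\gamma$, as is $g$. For the bounds not involving $\Pi$ we may therefore take $\gamma\ge0$.

(a) Clearly $b\le\sigma$. For $\gamma\le1$, Chebyshev's sum inequality gives $\mathbf 1'A\mathbf 1/T\ge\sigma/2$. For $\gamma>1$, the block $t>\lfloor T/2\rfloor\ge s$ has rank one and norm at least $\gamma^{T-2}\sum_{i<\lfloor T/2\rfloor}\gamma^{-2i}\ge\sigma/2$.

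Put $p=\|\Pi A\|$. Take a unit vector $v$ with $|Av|=b$, and write $Av=a\mathbf 1+\Pi Av$. Since $A$ commutes with $J$, for $k=\lfloor T/2\rfloor$ we get
$$
p\ge|\Pi AJ^kv|\ge|a|\,|\Pi J^k\mathbf 1|-p.
$$
Here $|\Pi J^k\mathbf 1|^2=k(T-k)/T\ge2T/9$. Hence $b^2\le a^2T+p^2\le19p^2$. Also $g^{-2}\le\|\Pi A\|_F^2+b^2\le20\|\Pi A\|_F^2$.

(b) As $dA/d\gamma=A^2$, we have $|b'|\le b^2$ and $|(1/g)'|\le b/g$ almost everywhere. Thus $|(1/\ell_m)'|\le1/\ell_m^2$.

(c) Let $\gamma\le1$. Chebyshev's sum inequality gives $g^{-2}\ge(T/2)\sum_j\gamma^{2j}\ge T\sigma/4$. Also $g^{-2}\le\min\{T^2,T/(1-\gamma)\}$, so $u\le2\sqrt{T(1-\gamma)}$. Therefore $gb\le2\sqrt{\sigma/T}\le4/u$. The bound $|g'|\le gb$ from part (b) gives $|(g^2)'|\le2g^2b\le8/T$.

Let $\gamma\ge1$. Then $\sigma^2\ge\sum_{j\le i\le T-2}\gamma^{i+j}\ge g^{-2}$. Since $(\gamma^j-1)/j$ increases in $j$, the sum inequality yields
$$
u\le\sum_{j=1}^{T-1}\frac{\gamma^j-1}j\le\frac{2\gamma\sigma}T.
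$$
Now use $\sigma\le2/g$ and $\sigma\le T\gamma^{T-2}$.

(d) For $\gamma\le1$, $|g'|\le gb\le4/u$. For $\gamma\ge1$, $|g'|\le Tg/\gamma\le4/u$. The derivative of $\log g$ with respect to $d$-length is $g'$, which gives the first claim. Integrating $g$ along a segment of $d$-length $\min\{d(\gamma,\theta),u(\theta)/2\}$ from $\theta$ gives (A.2). ∎

**Lemma 2.** *Under $P_\gamma$, for $t>0$ and $m\geq1$:*

*(a) $P(g|\Pi X|\le t)\le Ct$;*

*(b) $E\exp(\ell_m^2|X|^2/4)\le e^{m/2}$;*

*(c) $P(|Z|>t)\le Ce^{-ct^2}$;*

*(d) $P(|\psi|>t)\le Ct^{-1/2}$.*

*Proof.* (a) A nonnegative Gaussian quadratic form $Q$ satisfies $Ee^{-sQ}\le(1+2sEQ)^{-1/2}$. Take $Q=g^2|\Pi X|^2$ and $s=t^{-2}$, and use Lemma 1(a).

(b) Diagonalize $A'A$ and use $-\frac12\log(1-2x)\le2x$ on $[0,1/4]$.

(c) We use the method of mixtures (de la Peña, Klass, and Lai, 2004). Integrating $E\exp(sM-s^2K/2)=1$ over $s\sim N(0,1/a)$ gives
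$$
E\Big[\sqrt{a/(a+K)}\,\exp\{M^2/(2a+2K)\}\Big]=1.
$$
Take $a=p^2/g^2$ with $p\in(0,1)$. Outside an event of probability $Cp$, we have $a\le K\le1/(pg^2)$ and the variable in brackets is at most $1/p$. Then $Z^2/4\le\log(1/p)+\frac12\log(1+p^{-3})$.

(d) We have $gE|X'\Pi\mathbf e|\le gE|X'\mathbf e|+gE(|X|\,|\mathbf e-\Pi\mathbf e|)\le2$. Combine this with (A.1) and part (a) at $t^{-1/2}$. ∎

**Lemma 3.** *There is a constant $c_0>0$ with the following property. Let $L\ge1$, and let a test have zero discrepancy at $2L$ or more points of an interval of $d_L$-length at most $c_0L$. Then its discrepancy is at most $e^{-L}$ on that interval.*

*Proof.* Let $\theta$ be an endpoint and $R=\ell_L(\theta)/(4\sqrt{1+\tau^2})$. By Lemma 1(b), the interval lies within $R/8$ of $\theta$ if $c_0$ is small.

Extend $f_z$ to complex $z$ by (A.1), so that $|f_{s+it}|=f_se^{t^2K/2}$. If $|s+it-\theta|\le R$, then $t^2K/2\le\ell_L(s)^2|X|^2/4$. By Lemma 2(b), the function $\pi(z)=\int(\phi-\alpha)f_z$ is analytic and bounded by $e^L$ in this disc. Divide $\pi$ by $\prod(z-\gamma_i)$, taken over the given zeros, and apply the maximum principle. On the interval this gives $|\pi|\le e^L(2/7)^{2L}\le e^{-L}$. ∎

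The next lemma drives both theorems.

**Lemma 4.** *Let $L\ge1$ and $0<\delta\le1$, and let $\gamma_1<\dots<\gamma_n$ be at least $\delta$ apart in $d_L$. There are a constant $C_\delta$, depending only on $\delta$ and $\rho$, and functions $v_i$ of the data such that*
$$
\sum_i|v_i|\le e^{C_\delta L},\qquad E_jv_j=1,\qquad\sum_{i\ne j}|E_jv_i|\le\tfrac12\quad\text{for all }j.
$$
*Consequently, with $B=2e^{C_\delta L}$ and for all real $a_i$,*
$$
\sum_i|a_i|\le B\int\Big|\sum_ia_if_i\Big|.\tag{A.3}
$$

*Proof.* Let $D\ge1$ and $m_0$ be large constants, chosen below. Let $m$ be the least odd integer above $\max\{m_0,(D/\delta)^2L\}$. The points are then $D$ apart in $d_m$. Write $\ell=\ell_m$.

*An event.* Fix $i$ and work under $P_i$, evaluating $\ell,g,b$ at $\gamma_i$. Note that $m/\ell^2\le4\max(g^{-2},mb^2)$. We claim that $\ell^2|\Pi X|^2\ge cm$ with probability at least $e^{-Cm}$. If the maximum is $g^{-2}$, this follows from Lemma 2(a). Otherwise, use $|\Pi X|\ge b|\xi|/5$ for a standard normal $\xi$, together with $P(\xi^2\ge m)\ge e^{-Cm}$.

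By Lemma 2(b) and the identity $E\exp(\pm\ell X'\mathbf e-\ell^2|X|^2/2)=1$, the probability that $\ell^2K$ or $\ell|X'\mathbf e|$ exceeds $C''m$ is at most $3e^{-cC''m}$ for large $C''$. Hence there is an event $\mathcal A$, determined by $x$, with $P_i(\mathcal A)\ge e^{-Cm}$, on which
$$
cm\le\ell^2|\Pi X|^2\le\ell^2K\le Cm,\qquad\ell|X'\mathbf e|\le Cm.
$$
Choose a constant $\Lambda\ge1$ so that $H=\Lambda^2\ell^2K\ge10m$ on $\mathcal A$. Given $x\in\mathcal A$, the variable $s=\Lambda\ell M$ is normal with mean $O(m)$ and variance of exact order $m$. Its conditional density $p(s\mid x)$ is therefore at least $e^{-Cm}$ on $[-2m,2m]$.

*The functions.* With $\mathcal T_m$ the Chebyshev polynomial, put
$$
\Theta(t)=\Big\{\frac{\mathcal T_m(\sinh t)}{m\sinh t}\Big\}^2\frac{\sinh t}t .
$$
The squared factor equals $\sum_{|j|\le2m-2}h_je^{jt}$ with $\sum|h_j|\le9^m$, and $\sinh(t)/t=\frac12\int_{-1}^1e^{ts}ds$. So $\Theta(t)=\int h(s)e^{ts}ds$ for a function $h$ supported on $[-2m,2m]$ with $|h|\le9^m$.

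We have $\Theta(0)=1$. Also $|\mathcal T_m(\sinh t)|\le1$ if $|\sinh t|\le1$, and $|\mathcal T_m(\sinh t)|\le e^{m|t|}\le e^{2mt^2}$ otherwise. Hence $0\le\Theta(t)\le(mt)^{-2}e^{4mt^2}$. Define
$$
v_i=\frac{1_{\mathcal A}\,h(s)}{P_i(\mathcal A)\,p(s\mid x)},\qquad t_i(\gamma)=\frac{\gamma-\gamma_i}{\Lambda\ell(\gamma_i)}.
$$
Then $|v_i|\le e^{Cm}$. With $t=t_i(\gamma)$, equation (A.1) gives $E_\gamma v_i=\Theta(t)E_i[e^{-Ht^2/2}\mid\mathcal A]$. Thus
$$
E_iv_i=1,\qquad|E_\gamma v_i|\le(mt)^{-2}e^{-mt^2}.\tag{A.4}
$$

*Summation.* By (A.2), $\sqrt m\,|t_i(\gamma)|\ge c\min\{d(\gamma,\gamma_i),u(\gamma_i)\}$. The points are $1/(2m)$ apart in $d$, so for every real $\gamma$,
$$
\sum_ie^{-mt_i(\gamma)^2}\le Cm.\tag{A.5}
$$
If $v_i\ne0$, then $|t_i(\hat\gamma)|=|s|/H\le1/5$. Applying (A.5) at $\hat\gamma$ gives $\sum_i|v_i|\le e^{Cm}$.

Now fix $j$. By (A.4) and (A.5), the indices with $|\gamma_j-\gamma_i|>\ell(\gamma_i)/2$ contribute at most $C/m$ to $\sum_{i\ne j}|E_jv_i|$. For the other indices, Lemma 1(b) gives
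$$
D|i-j|\le d_m(\gamma_i,\gamma_j)\le2\Lambda m|t_i(\gamma_j)|,
$$
so they contribute at most $C/D^2$. Choose $m_0$ and $D$ so that the total is at most $1/2$.

Finally, for $F=\sum a_jf_j$ we have $|a_i|\le|\int v_iF|+\sum_{j\ne i}|a_j||E_jv_i|$. Summing over $i$ gives (A.3). ∎

The last lemma approximates the joint law of the statistics away from the unit roots. Let $Z^*,\xi,\xi'$ be independent standard normals.

- For $|\gamma|<1$, put $\mu=0$ and $H^*=1+\tau^2$.
- For $|\gamma|>1$, put $\mu=(\gamma+1)/\{T(\gamma-1)\}$ and $H^*=\{1+\tau^2(1-\mu)\}\xi^2$.

In both cases, when $u(\gamma)$ is large, put
$$
r=-\mathrm{sgn}(\gamma)^T\rho\mu/\sqrt{1-\mu},\qquad\psi^*=r|\xi|+\sqrt{1-r^2}\,\xi',
$$
and let $q(\gamma)$ be the $1-\alpha$ quantile of $\psi^*$.

**Lemma 5.** *There are constants $u_0$ and $\vartheta\in(0,1/4]$ such that the following hold when $T\ge3$ and $u=u(\gamma)\ge u_0$.*

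*(a) If $|\gamma|>1$, then $0<\mu\le2/5$, $\ |\mu-1/T|\le2/\log(u/2)$, and $|d\mu/du|\le C/u$.*

*(b) The quantile $q$ is a bounded Lipschitz function of $r$. Given $(Z^*,\xi)$, the density of $\psi^*$ is at most $C$ everywhere and at least $ce^{-\xi^2/4}$ on $[q-1,q+1]$.*

*(c) Under $P_\gamma$, the triple $(Z,g^2K,\psi)$ can be coupled with $(Z^*,H^*,\psi^*)$ so that they are within $Cu^{-\vartheta}$ of each other outside an event of probability $Cu^{-\vartheta}$. In particular, $|\kappa^o(\gamma)-q(\gamma)|\le Cu^{-\vartheta}$.*

*Proof.* (a) Lemma 1(c) gives $T(|\gamma|-1)\ge\log(u/2)$ and $g\le4|\gamma|/(Tu)$. The claims follow from
$$
\mu=\frac1T+\frac2{T(\gamma-1)},\qquad\Big|\frac{d\mu}{du}\Big|=\frac{2g}{T(\gamma-1)^2}.
$$

(b) By part (a), $r^2\le4/15$, so $r^2/(2-2r^2)\le2/11<1/4$. This gives the density bounds. The implicit function theorem gives the claim about $q$.

(c) *Stationary case.* Here $gb\le4/u$. The variable $g^2|X|^2$ has mean one and variance at most $2g^2b^2$, and $E|X-\Pi X|^2\le b^2$. Hence $g^2|X|^2-1$, $g^2|\Pi X|^2-1$, and $gX'(\mathbf e-\Pi\mathbf e)$ are $O(1/u)$ in mean absolute value.

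Since $A$ is strictly triangular, $gX'\mathbf e=\sum_j\lambda_j(\xi_j^2-1)$ with independent standard normal $\xi_j$, $\ 2\sum\lambda_j^2=1$, and $\max|\lambda_j|\le gb$. The Berry–Esseen theorem puts its distribution function within $C\sum|\lambda_j|^3\le C/u$ of $\Phi$. The quantile transform then gives a standard normal $N$, a function of $\mathbf e$, that is within $Cu^{-1/2}$ of $gX'\mathbf e$ when $|N|\le\sqrt{\log u}$. Take
$$
Z^*=\sqrt{1-\rho^2}\,N-\rho\zeta,\qquad\psi^*=\rho N+\sqrt{1-\rho^2}\,\zeta,
$$
which are independent, and apply Markov's inequality to the remainders.

*Explosive case.* We quantify the rank-one approximation behind Anderson (1959). Let $A^*$ have entries $\gamma^{t-s-1}$ for all $t,s$. Let $\mathbf a$ and $\mathbf b$ be the unit vectors in the directions $(\gamma^{t-T})_t$ and $(\gamma^{1-s})_s$, and let $\varsigma=\mathrm{sgn}(\gamma)^T$. Then $A^*=\varsigma\|A^*\|_F\,\mathbf a\mathbf b'$. By Lemma 1(c),
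$$
g^2\|A-A^*\|_F^2\le\frac{g^2T}{\gamma^2-1}\le\frac C{u^2},\qquad|\mathbf a'\mathbf b|=\frac T{|\gamma|\,\|A^*\|_F}\le\frac Cu.
$$
So $gA-\varsigma\mathbf a\mathbf b'$ has Frobenius norm and trace $O(1/u)$. Put $\xi=\mathbf b'\mathbf e$. Up to errors that are $O(1/u)$ in mean absolute value,
$$
g^2K\approx\xi^2(1+\tau^2|\Pi\mathbf a|^2),\qquad gM\approx\varsigma\xi(\mathbf a'\mathbf e-\tau\mathbf a'\Pi\tilde{\mathbf e}),
$$
$$
g|\Pi X|\approx|\xi|\,|\Pi\mathbf a|,\qquad gX'\Pi y\approx\varsigma\xi\,\mathbf a'\Pi\epsilon^y.
$$
Let $N_1$ and $N_2$ be the standardized versions of $\mathbf a'\mathbf e-\tau\mathbf a'\Pi\tilde{\mathbf e}$ and $\mathbf a'\Pi\epsilon^y$. Restrict to the event where $|\xi|\ge u^{-1/8}$, the variables $\xi,N_1,N_2$ are at most $u^{1/8}$ in absolute value, and the four errors are at most $u^{-1/2}$. Its complement has probability $O(u^{-1/8})$. On it,
$$
(Z,\psi)=\varsigma\,\mathrm{sgn}(\xi)(N_1,N_2)+O(u^{-1/8}).
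$$

We have $\mathbf 1'\mathbf a=\mathbf 1'\mathbf b$ and
$$
\frac{(\mathbf 1'\mathbf a)^2}T=\mu\,\frac{1-\gamma^{-T}}{1+\gamma^{-T}}=\mu+O(1/u).
$$
Hence $|\Pi\mathbf a|^2=1-\mu+O(1/u)$ and $\mathbf a'\Pi\mathbf b=-\mu+O(1/u)$. The correlations of the Gaussian vector $(\xi,N_1,N_2)$ are therefore
$$
\mathrm{corr}(N_1,N_2)=0,\qquad\mathrm{corr}(\xi,N_1)=O(1/u),\qquad\mathrm{corr}(\xi,N_2)=\varsigma r+O(1/u).
$$
Apply Gram–Schmidt to $(\xi,N_1,N_2)$ and multiply the last two outputs by $\varsigma\,\mathrm{sgn}(\xi)$. This gives the required $Z^*$ and $\xi'$.

In both cases, the bound on $\kappa^o-q$ follows from the coupling and part (b). ∎

## Appendix B. Proofs

### Proof of Theorem 1

Take $\delta=\min(1,c_0/6)$, with $c_0$ from Lemma 3, and let $0<\eta\le1/10$. We write $\Xi$ for a factor $\epsilon^{-C}$ whose exponent may change between occurrences but never depends on $T$, $U$, or $\eta$. We assume that $U$ exceeds $C\eta^{-2}$ and finitely many such factors.

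The grid is $\delta$-separated in $d_L$, and hence $\delta/(2L)$-separated in $d$. It has $n\le CLU$ points, and (A.3) holds with $B\le\Xi$.

Given $x$, the statistic $\psi$ has a density, and $\kappa$ is a bounded analytic function of $\psi$. Ties therefore have probability zero, and (2.3) is differentiable. It is also coercive by (A.3), so (2.2) has a solution. Fix any solution.

Every interval of $d_L$-length $2\delta$ inside $\{u\le U\}$ contains a grid point. Lemma 3 then gives
$$
|E_\gamma\phi-\alpha|\le\epsilon\qquad\text{when }u(\gamma)\le U.\tag{B.1}
$$
It remains to prove (b) and (c), since (c) and (B.1) imply (a).

**Step 1: a weighted inequality.** The weights below play the role of those in decay estimates for elliptic equations (Agmon, 1982). For numbers $\omega_i\ge0$ and a bounded function $\omega\ge0$ of the data, define
$$
S(a)=\sum_i\omega_i|a_i|,\qquad\mathcal R(a)=\sum_i|a_i|\,E_i|\omega-\omega_i|.
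$$
Applying (A.3) to the coefficients $\omega_ia_i$ gives
$$
S(a)\le B\Big\{\sum_iE_i\Big[\omega\Big|\sum_ja_jw_j\Big|\Big]+\mathcal R(a)\Big\}.\tag{B.2}
$$

Since $(\alpha-\phi)(\kappa-\psi)\ge\alpha_0|\kappa-\psi|$, for any $R>0$ we have
$$
\alpha_0|\kappa|\le(\alpha-\phi)\kappa+R+|\kappa|\,1\{|\psi|>R\}.
$$
Multiply by $\omega\sum_if_i$ and integrate. By (2.2), the first term on the right gives
$$
\sum_ik_iE_i[(\omega-\omega_i)(\alpha-\phi)]\le\mathcal R(k).
$$
By Lemma 2(d), the last term gives at most $CR^{-1/2}S(k)+\mathcal R(k)$. Take $R$ to be a large multiple of $B^2$ and use (B.2) to absorb $S(k)$. This yields
$$
S(k)\le\Xi\Big\{\sum_iE_i\omega+\mathcal R(k)\Big\}.\tag{B.3}
$$
With all weights equal to one, we obtain
$$
\sum_i|k_i|\le\Xi U.\tag{B.4}
$$

**Step 2: the outer multipliers are bounded.** Fix a grid point $\theta$ with $u(\theta)\ge U/4$, and put
$$
t_i=\frac{\gamma_i-\theta}{g(\theta)},\qquad Y=\frac{\hat\gamma-\theta}{g(\theta)},\qquad H=g(\theta)^2K.
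$$
Call $i$ *near* if $|t_i|\le\sqrt U$. By Lemma 1(d), near points satisfy $d(\gamma_i,\theta)\le C\sqrt U$ and $g(\gamma_i)/g(\theta)=1+O(U^{-1/2})$, and their $t_i$ are $c/L$ apart.

For $U^{-1/4}\le\lambda\le1$, take
$$
\omega_i=e^{-\lambda|t_i|},\qquad\omega=e^{-\lambda|Y|}\,1\{H\ge\lambda^2\}.
$$
Under $P_i$ we have $Z=\sqrt H(Y-t_i)$. Therefore
$$
\omega\le\omega_ie^{|Z|},\qquad|\omega-\omega_i|\le\omega_i\min(1,\lambda/\sqrt H)\,e^{|Z|}.
$$
For near $i$, Lemma 2(a) gives $E_i\min(1,\lambda/\sqrt H)^{4/3}\le C\lambda$. Hölder's inequality and Lemma 2(c) then give
$$
E_i\omega^2\le C\omega_i^2\quad\text{for all }i,\qquad E_i|\omega-\omega_i|\le C\lambda^{3/4}\omega_i\quad\text{for near }i.\tag{B.5}
$$
The other indices have $\omega_i\le\exp(-U^{1/4})$. Thus, whenever $\sum|a_i|\le\Xi U$,
$$
\sum_i\omega_i\le\Xi/\lambda,\qquad\mathcal R(a)\le C\lambda^{3/4}S(a)+\Xi/U.\tag{B.6}
$$
Choose $\lambda=\lambda_0=1/\Xi$ so small that the term $C\lambda^{3/4}S$ can be absorbed in both (B.2) and (B.3). Then (B.3) gives $S(k)\le\Xi$. Since $\theta$ has weight one,
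$$
|k_i|\le\Xi\qquad\text{whenever }u(\gamma_i)\ge U/4.\tag{B.7}
$$

**Step 3: two local estimates.** Now let $u(\theta)\ge U/2$ and $q=q(\theta)$. Put $a_j=k_j-q$ if $u(\gamma_j)\ge U/4$, and $a_j=0$ otherwise. Define
$$
\Delta=\sum_ja_jw_j,\qquad\chi=1\{\psi>q\}-1\{\psi>q+\Delta\}.
$$
Then $|\Delta|\le\max|a_j|\le\Xi$ and $\chi\Delta\ge0$. We claim that for some constant $\nu\in(0,1/4]$ and all near $i$,
$$
|E_i\chi|\le\Xi U^{-\nu},\qquad(E_i|\Delta|)^2\le\Xi\{E_i[\chi\Delta]+U^{-\nu}\}.\tag{B.8}
$$

By Lemma 5(a), $\mu(\gamma_i)-\mu(\theta)=O(U^{-1/2})$. So under $P_i$ we can couple $(Z,H,\psi)$ with the triple $(Z^*,H^*,\psi^*)$ that belongs to $\theta$. The error and the exceptional probability are both $O(U^{-\vartheta})$.

The weight $w_j$ is proportional to $e^{-z_j^2/2}$, where $z_j=Z+\sqrt H(t_i-t_j)$. In particular $w_j\le e^{(Z^2-z_j^2)/2}$, and so
$$
\sum_jw_jz_j^2\le Z^2+2\sum_jw_j\log(1/w_j)\le Z^2+2\log n.
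$$
Regard $\Delta$ as a function of $(Z,H)$. Its two partial derivatives are minus the covariances, under the weights $w_j$, of $a_j$ with $z_j$ and with $z_j(z_j-Z)/(2H)$. Put $R=U^{\vartheta/6}$. On the convex set $\{|Z|\le R,\ H\ge1/R\}$, the gradient of $\Delta$ is therefore at most $\Xi R^3$.

On the same set, an index with $u(\gamma_j)<U/4$ has $|t_j|\ge cU$ by (A.2). Hence $|z_j|\ge\sqrt U$ and $w_j\le e^{-U/4}$. By (B.4), $|\kappa-q-\Delta|\le\Xi/U$ there.

Both $(Z,H)$ and $(Z^*,H^*)$ lie in this set outside an event of probability $CU^{-c}$. Outside such an event, $\kappa-q$ and $\Delta$ are thus both within $\Xi U^{-c}$ of $\Delta^*=\Delta(Z^*,H^*)$. Since $\psi^*$ has a bounded conditional density, outside an event of probability $\Xi U^{-c}$ we have
$$
1\{\psi>q\}=1\{\psi^*>q\},\qquad\phi=1\{\psi>q+\Delta\}=1\{\psi^*>q+\Delta^*\}.
$$
Both $1\{\psi^*>q\}$ and $\phi$ have mean $\alpha$. This proves the first bound in (B.8).

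Let $\chi^*=1\{\psi^*>q\}-1\{\psi^*>q+\Delta^*\}$. Lemma 5(b) gives
$$
E[\chi^*\Delta^*\mid Z^*,\xi]\ge ce^{-\xi^2/4}|\Delta^*|\min(1,|\Delta^*|)\ge e^{-\xi^2/4}(\Delta^*)^2/\Xi.
$$
As $Ee^{\xi^2/4}<\infty$, the Cauchy–Schwarz inequality gives $(E|\Delta^*|)^2\le\Xi E[\chi^*\Delta^*]$. The coupling transfers this to the second bound in (B.8).

**Step 4: the outer multipliers are close to the quantile.** Use the weights of Step 2 with $\lambda=U^{-\nu}$, and put
$$
\mathcal E=\sum_iE_i[\omega\chi\Delta]=\sum_ja_jE_j[\omega\chi].
$$
Every term in the first sum is nonnegative. By (B.5), (B.6), and (B.8),
$$
\mathcal E\le\Xi\{\lambda^{3/4}S(a)+1/U\},\tag{B.9}
$$
$$
\omega_i(E_i|\Delta|)^2\le\Xi\{E_i[\omega\chi\Delta]+\lambda^{3/4}\omega_i\}\quad\text{for near }i.\tag{B.10}
$$

We apply (B.9) twice. By (B.6) and (B.7), $S(a)\le\Xi/\lambda$, so $\mathcal E\le\Xi\lambda^{-1/4}$. Summing (B.10) gives $\sum_i\omega_i(E_i|\Delta|)^2\le\Xi\lambda^{-1/4}$, because the indices that are not near contribute at most $\Xi/U$. By Cauchy–Schwarz,
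$$
\sum_i\omega_iE_i|\Delta|\le\Xi\lambda^{-5/8}.
$$
Now (B.2), (B.5), and (B.6) give the better bound $S(a)\le\Xi\lambda^{-5/8}$. A second use of (B.9) gives $\mathcal E\le\Xi\lambda^{1/8}$. By (B.10),
$$
E_i|\Delta|\le\Xi\lambda^{1/16}\qquad\text{whenever }|t_i|\le1/\lambda.
$$

Finally, use the weights with rate $\lambda_0$ in (B.2), and absorb $\mathcal R(a)$. By (B.5) and Cauchy–Schwarz, $E_i[\omega|\Delta|]\le\Xi\omega_i(E_i|\Delta|)^{1/2}$. The indices with $|t_i|>1/\lambda$ have total weight at most $ne^{-\lambda_0/\lambda}\le\Xi/U$. Hence $S(a)\le\Xi\lambda^{1/32}$. Since $\theta$ has weight one and was arbitrary,
$$
|k_i-q(\gamma_i)|\le\Xi U^{-c}\qquad\text{whenever }u(\gamma_i)\ge U/2.\tag{B.11}
$$

**Step 5: roots outside the dense part of the grid.** Fix $\gamma$ with $u(\gamma)\ge U$. We define a set of *neighbors* of $\gamma$ in the grid with two properties. First, each neighbor has $u(\gamma_i)\ge U/2$ and $|q(\gamma_i)-q(\gamma)|\le C\eta$. Second, for each other grid point $\gamma_i$ there is a grid point $\gamma_j$ between $\gamma$ and $\gamma_i$ such that
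$$
|\gamma_j-\gamma|\ge\sqrt U\,g(\gamma),\qquad|\gamma_i-\gamma_j|\,|\gamma_j-\gamma|\ge cU\,g(\gamma)^2.\tag{B.12}
$$

*Suppose $|\gamma|<1$.* The neighbors are the grid points in $(-1,1)$ with $u\ge U/2$. They share the quantile $q(\gamma)$. For any other $\gamma_i$, choose $\gamma_j\in(-1,1)$ between $\gamma$ and $\gamma_i$ with $|u(\gamma_j)-3U/4|\le1$. By (A.2),
$$
|\gamma_j-\gamma|\ge cUg(\gamma),\qquad|\gamma_i-\gamma_j|\ge cUg(\gamma_j).
$$
This gives (B.12) if $g(\gamma)^2\le2g(\gamma_j)^2$. Otherwise, Lemma 1(c) gives $|\gamma_j-\gamma|\ge Tg(\gamma)^2/16$ and $g(\gamma_j)\ge1/T$, and (B.12) follows again.

*Suppose $\gamma>1$;* the case $\gamma<-1$ is the same. Let $\bar u=\min\{u(\gamma),u(\gamma_n)\}$. The neighbors are the grid points above one with $|\log\{u(\gamma_i)/\bar u\}|\le4\eta$. Their quantiles are within $C\eta$ of $q(\gamma)$ by Lemma 5(a) and (b). Here we use the derivative bound if $\bar u=u(\gamma)$. Otherwise $\log(u/2)\ge1/\eta$ at $\gamma$ and at each neighbor, and we use the bound on $|\mu-1/T|$.

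Among grid points above one, the values of $\log u$ have gaps of at most $2\eta$ between $\log(U/2)$ and $\log u(\gamma_n)$. So for any other $\gamma_i$ we can choose $\gamma_j>1$ between $\gamma$ and $\gamma_i$ with $\eta\le|\log\{u(\gamma_j)/\bar u\}|\le3\eta$. By (A.2),
$$
|\gamma_j-\gamma|\ge c\eta Ug(\gamma),\qquad|\gamma_i-\gamma_j|\ge c\eta Ug(\gamma_j).
$$
Moreover $g(\gamma_j)\ge cg(\gamma)$, by monotonicity if $\gamma_j<\gamma$ and by Lemma 1(d) otherwise. Since $U\ge C\eta^{-2}$, (B.12) holds.

By Lemma 2, the event $\{g(\gamma)^2K\ge U^{-1/2},\ |Z|\le U^{1/4}/2\}$ has $P_\gamma$-probability at least $1-CU^{-1/4}$. On this event $|\hat\gamma-\gamma|\le|\gamma_j-\gamma|/2$. So every grid point that is not a neighbor has
$$
w_i\le f_i/f_j\le\exp\{-K|\gamma_i-\gamma_j|\,|\gamma_j-\gamma|/2\}\le e^{-c\sqrt U}.
$$
Together with (B.4) and (B.11), this gives $|\kappa-q(\gamma)|\le C\eta+\Xi U^{-c}$ on the event. By Lemma 5(b) and (c),
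$$
E_\gamma|\phi-1\{\psi>\kappa^o(\gamma)\}|\le C\eta+\Xi U^{-c}.
$$

Choose $\eta$ to be a small multiple of $\epsilon$, and then $U=\epsilon^{-C'}$ with $C'$ large. This proves (c). Part (b) follows from (B.11) and Lemma 5(c), and $n\le CLU\le\epsilon^{-C}$. ∎

### Proof of Theorem 2

Cut $\Gamma$ into at most $1+V/(c_0L)$ intervals of $d_L$-length at most $c_0L$. By Lemma 3, an interval that contains $\lceil2L\rceil$ grid points has discrepancy at most $\epsilon$ throughout. This gives the upper bound in (a). It also gives (b), since no further point can be added to such an interval.

For the lower bound, let $C_1\ge1$ be the constant of Lemma 4 for $\delta=1$, and put $L'=L/(2C_1)$. Choose $\epsilon_0$ so that $L'\ge1$ and $\alpha_0e^{L/2}>2$. The $d_{L'}$-length of $\Gamma$ is at least $V/(2C_1)$. So $\Gamma$ contains $p>V/(2C_1)$ points $\theta_1,\dots,\theta_p$ that are one apart in $d_{L'}$. Let $v_1,\dots,v_p$ be the functions from Lemma 4 for these points.

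If a grid has fewer than $p$ points, some combination $v=\sum a_iv_i$ with $\max|a_i|=1$ has mean zero at every grid point. We have $|v|\le e^{L/2}$, and $|E_{\theta_j}v|\ge1/2$ at an index with $|a_j|=1$. Thus $\alpha+\alpha_0e^{-L/2}v$ is a test that satisfies (2.2). Its discrepancy at $\theta_j$ is at least $\alpha_0e^{-L/2}/2>\epsilon$.

To obtain (3.1), use Lemma 1. We have $b\asymp\sigma$ and $\int_0^1\sigma\asymp\log T$. On $(-1,1)$ we have $\sqrt{T-1}\le1/g\le\sqrt{T/(1-\gamma^2)}$. For $|\gamma|\ge1$ we have $1/g\asymp\sigma$, and the integral of $\sigma$ over $\Gamma$ has order $\bar\gamma^{\,T}/T$ when $\bar\gamma>1$. On the local window, $b\asymp1/g\asymp T$. ∎

### Proof of the Corollary

Apply Theorem 1 with $\epsilon=n_T^{-1/C}$, enlarging $C$ so that $U\le n_T$. Part (a) gives the first claim.

If $u(\gamma_T)\ge n_T$, Lemma 5 gives $\mu(\gamma_T)\to0$ and shows that $\psi$ converges in law to $N(0,1)$ under the null. By part (c) of Theorem 1, the event $\mathcal A_T$ on which the two tests differ has null probability tending to zero.

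The Kullback–Leibler divergence of the alternative from the null is $D_T=\beta_T^2E|\Pi X|^2/\{2(1-\rho^2)\}$, which is bounded. By the data-processing inequality, the probability of $\mathcal A_T$ under the alternative is at most $(D_T+\log2)/\log\{1/P_{\gamma_T}(\mathcal A_T)\}$, which tends to zero. ∎

## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. *Annals of Mathematical Statistics* 30, 676–687.

Aradillas Fernández, A., J. Blanchet, J. L. Montiel Olea, C. Qiu, J. Stoye, and L. Tan (2025). Approximate least-favorable distributions and nearly optimal tests via stochastic mirror descent. arXiv:2511.16925.

Cavanagh, C. L., G. Elliott, and J. H. Stock (1995). Inference in models with nearly integrated regressors. *Econometric Theory* 11, 1131–1147.

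de la Peña, V. H., M. J. Klass, and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32, 1902–1933.

Elliott, G., U. K. Müller, and M. W. Watson (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83, 771–811.

Gibbs, I., J. J. Cherian, and E. J. Candès (2025). Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B* 87.

Jansson, M., and M. J. Moreira (2006). Optimal inference in regression models with nearly integrated regressors. *Econometrica* 74, 681–714.

Ketz, P., A. McCloskey, and J. Scherer (2025). Numerical analysis of test optimality. arXiv:2512.19843.

Ma, Y., Y. Wu, and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Magdalinos, T., and K. Petrova (2025). Uniform inference with general autoregressive processes. Federal Reserve Bank of New York Staff Report 1151.

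Moreira, H., and M. J. Moreira (2013). Contributions to the theory of optimal tests. FGV EPGE Working Paper 747.

Moreira, M. J., and R. Mourão (2016). A critical value function approach, with an application to persistent time-series. arXiv:1606.03496.

Zhao, R. (2026). Naive and honest critical values for simulation-based tests with nuisance parameters. arXiv:2612.03703.
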